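# THE PRICE OF CONTROL COMPLEMENTARITY CONSTRAINTS: EXACT REACHABILITY AND VANISHING $H^1$-REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what is lost when two non-negative $H^1$-boundary controls of an autonomous parabolic equation are forbidden to act simultaneously. The desired terminal state is assumed to be nonzero and generated by non-negative $H^1$-controls $u_d,v_d$. Without complementarity, the optimal value is then of the order of the regularization parameter $\lambda$. With complementarity, we show that it is $O(\lambda^{3/5})$ in every space dimension. This order is attained if the actuators are linearly independent and $u_d(T)v_d(T)>0$. For a homogeneous rod heated at both ends, and for $u_d,v_d$ which are positive and doubling just before the final time, we prove that complementary $H^1$-controls reach the target exactly if and only if $(u_d+v_d)/(T-t)^2$ is square integrable. All such controls chatter on the time scale $(T-t)^2$. For the rod, we also determine the exact order of the optimal value, including logarithmic factors, whenever $u_d$ and $v_d$ are comparable to powers of $T-t$.

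**Mathematics Subject Classification.** 49K20, 93B03, 41A17.

*Keywords and phrases:* Bernstein inequality, chattering, complementarity constraints, parabolic PDE, reachable states.

## 1. INTRODUCTION

A control complementarity constraint $0\le u(t)\perp v(t)\ge0$ models two heaters which must not run at the same time. In order to obtain optimal controls, one usually works in $H^1(0,T)$ and adds the squared $H^1$-norm with a weight $\lambda>0$ to the objective, see [5, 6]. Deng, Mehlitz, and Prüfert [7] compare penalty methods for the resulting problem in the case of parabolic boundary control with terminal observation. Their experiments use the small weight $\lambda=10^{-5}$, and one of their targets is generated by controls which are not complementary.

This suggests a question about the model itself. *If a temperature profile can be produced by running both heaters together, can it also be produced by running them alternately, and at what cost?* Fast alternation imitates simultaneous heating, as is known from relaxation theory, see *e.g.* [11]. On the other hand, the $H^1$-norm charges for every switch.

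The closest earlier results concern null controllability by switching controls, see Zuazua [19] and Chaves-Silva, Ervedoza, and Souza [3]. There, the controls are signed and belong to $L^2$. The reachable states of the one-dimensional heat equation with unconstrained controls, and the cost of reaching them, are studied in [9, 12, 15], while non-negative controls are considered in [14]. For optimal controls under box constraints, the accumulation of switching points at the final time is discussed in [4, 18]. We are not aware of a reachability criterion or of sharp rates for complementary controls in $H^1$.

Let the target be generated by non-negative $H^1$-controls $u_d,v_d$, and let $V(\lambda)$ be the optimal value. For time-independent coefficients and linearly independent actuators, the worst case is $V(\lambda)\asymp\lambda^{3/5}$, see Theorem 4.1. Our main results concern a homogeneous rod with one heater at each end, which is the state equation of Example 6.1 in [7]. Suppose that $u_d$ and $v_d$ are positive just before $T$ and change by at most a bounded factor on dyadic ranges of $T-t$. Then the target can always be reached by *bounded* complementary controls. It can be reached by complementary controls *in $H^1$* if and only if

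$$\int_0^T\frac{u_d(t)^2+v_d(t)^2}{(T-t)^4}\,dt<\infty,$$

see Theorem 6.1. For power-type data, Theorem 6.2 gives the order of $V(\lambda)$ in all cases. Four instances are:

| $u_d$ | $v_d$ | order of $V(\lambda)$ |
|---|---|---|
| $1$ | $1$ | $\lambda^{3/5}$ |
| $1$ | $T-t$ | $(\lambda\log(1/\lambda))^{7/9}$ |
| $T-t$ | $T-t$ | $\lambda\log(1/\lambda)$ |
| $(T-t)^2$ | $(T-t)^2$ | $\lambda$ |

The proofs view a complementary control as a positive quadrature formula for the boundary traces of adjoint states. Several ideas are borrowed from approximation theory. For Bernstein inequalities with doubling weights and for exponential sums, see [16] and [1]. The passage from a sampling inequality to positive quadrature weights by the Hahn–Banach theorem is used in [17]. Jackson's kernel is classical, see [8]. Oscillations which refine towards a boundary are familiar from the scaling laws of Kohn and Müller [13].

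Sections 2 and 3 fix the notation and the problem. Section 4 treats the worst case in any dimension. In Section 5, we determine how fast the controls of the rod have to switch. The main theorems follow in Section 6, and Section 7 lists what remains open.

## 2. NOTATION

We write $I:=(0,T)$, and $\|\cdot\|$ denotes the $L^2$-norm on $I$ or on the spatial domain. The letters $c,C$ stand for positive constants which depend only on the problem data, and $X\asymp Y$ means $cY\le X\le CY$. All statements involving $\lambda$ refer to sufficiently small $\lambda>0$. We set $L:=\log(1/\lambda)$.

The *hat function* of an interval $J\subset[0,T]$ is the symmetric tent function with support $\bar J$ and integral $1$. Its height is $2/|J|$, and its squared $H^1$-norm is at most $C|J|^{-3}$.

A positive measurable function $\rho$ on an interval $(0,s_0]$ is *doubling* if there is a constant $D$ with $\rho(s)\le D\rho(s')$ whenever $1/2\le s/s'\le2$. Given a doubling function $N\ge1$ and $\delta\in(0,1]$, we call a partition into intervals $I_j$ *$(\delta,N)$-adapted* if

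$$c\,\delta s/N(s)\le|I_j|\le\delta s/N(s)\qquad\forall s\in I_j .$$

Splitting each dyadic interval into equal parts gives such a partition, with $c$ depending only on the doubling constant of $N$.

## 3. PROBLEM STATEMENT AND PRELIMINARIES

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with boundary $\Gamma$. We set $S(u,v):=y(\cdot,T)$, where $y$ is the weak solution of

$$\begin{aligned}\partial_ty-\nabla\cdot(\mathsf D\nabla y)+ay&=0&&\text{in }\Omega\times I,\\ \vec n\cdot(\mathsf D\nabla y)+qy&=b_1u+b_2v&&\text{on }\Gamma\times I,\\ y(\cdot,0)&=0&&\text{in }\Omega .\end{aligned}$$

With $\mathbb C:=\{(u,v)\in H^1(I)^2\mid u,v\ge0,\ uv=0\}$, the problem of [7] for equal weights reads

$$V(\lambda):=\min_{(u,v)\in\mathbb C}\ \tfrac12\|S(u,v)-y_d\|^2+\tfrac\lambda2\|(u,v)\|_{H^1}^2.\tag{OCP}$$

The set $\mathbb C$ is weakly sequentially closed and the minimum is attained, see Section 3 of [7].

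**From now on, controls are written as functions of the remaining time $s=T-t$.** This changes neither $\mathbb C$ nor the $H^1$-norm. The final time corresponds to $s=0$.

**Assumption 3.1.** The coefficients are bounded, measurable, and independent of time. The matrix $\mathsf D$ is symmetric and uniformly elliptic, and $a,q\ge0$. The functions $b_1,b_2\in L^\infty(\Gamma)$ are linearly independent. Finally, $y_d=S(u_d,v_d)\ne0$ with non-negative $u_d,v_d\in H^1(I)$.

This assumption is in force throughout. If the condition $uv=0$ is dropped, the optimal value is of order $\lambda$. Indeed, $(u_d,v_d)$ is then feasible, and controls with residual at most $\|y_d\|/2$ are bounded away from zero in $H^1(I)^2$.

### 3.1. The adjoint traces

Let $A\ge0$ be the self-adjoint operator of the state equation, with eigenvalues $\mu_0\le\mu_1\le\dots$ and orthonormal eigenfunctions $e_k$. Put $B^*\phi:=(\int_\Gamma b_1\phi,\int_\Gamma b_2\phi)$. The multiplicative trace inequality, see Theorem 1.5.1.10 of [10], gives

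$$|B^*\phi|^2\le C\|\phi\|\,\|\phi\|_{H^1(\Omega)}.\tag{3.1}$$

For $\eta\in L^2(\Omega)$, the function $F_\eta(z)=(f_\eta(z),g_\eta(z)):=B^*e^{-zA}\eta$ is holomorphic for $\operatorname{Re}z>0$. By (3.1),

$$|F_\eta(z)|\le C(\operatorname{Re}z)^{-1/4}\|\eta\|\qquad(0<\operatorname{Re}z\le3T).\tag{3.2}$$

Lemma 3.3 of [7] takes the form

$$\langle Sh,\eta\rangle=\int_I h\cdot F_\eta\,ds,\qquad\text{so that}\qquad\|Sh\|\le C\int_I|h|\,s^{-1/4}ds.\tag{3.3}$$

We use (3.3) to extend $S$ to all $h$ for which the last integral is finite.

### 3.2. The heated rod

Sections 5 and 6 require the following additional hypothesis.

**Assumption 3.2.** We have $\Omega=(0,\ell)$, $\mathsf D\equiv1$, $a\equiv0$, and $q\ge0$ is constant. The control $u$ acts at $x=0$ and $v$ acts at $x=\ell$, *i.e.* $B^*\phi=(\phi(0),\phi(\ell))$. Moreover, $u_d$ and $v_d$ are positive and doubling on $(0,s_0]$ for some $0<s_0\le\min(1,T)$.

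Any constant diffusivity can be reduced to this case by scaling. Since $u_d$ and $v_d$ are bounded, there is $\gamma\ge0$ such that each $\rho\in\{1,u_d,v_d\}$ satisfies

$$\rho(\sigma)\ge c\sigma^\gamma,\qquad\rho(s)\le C\rho(\sigma)\max(s/\sigma,\sigma/s)^\gamma\qquad(0<\sigma\le s_0,\ 0<s\le T).\tag{3.4}$$

We rely on the following known bound, see (1.4) and Theorem 2.1 in [2]. Let $0\le\nu_0<\nu_1<\dots$ satisfy $\inf_k(\sqrt{\nu_{k+1}}-\sqrt{\nu_k})>0$. Then, for $0<\sigma\le1$, the functions $e^{-\nu_ks}$ have a biorthogonal family in $L^2(0,\sigma)$ with norms at most $\exp(C/\sigma+C\sqrt{\nu_k})$.

**Lemma 3.3.** *Under Assumption 3.2, each $f\in\{f_\eta,g_\eta\}$ satisfies*

$$|f(z)|\le e^{C/\sigma}\int_\sigma^{2\sigma}|f|\,ds\qquad(0<\sigma\le1,\ \operatorname{Re}z\ge2\sigma).$$

*Proof.* Write $f(\sigma+s)=\sum_ka_ke^{-\mu_ks}$. The function

$$\int_0^se^{-t}f(\sigma+t)\,dt=\sum_k\frac{a_k}{1+\mu_k}\bigl(1-e^{-(1+\mu_k)s}\bigr)$$

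is bounded on $(0,\sigma)$ by $\int_\sigma^{2\sigma}|f|$. The eigenvalues are simple and $\sqrt{\mu_k}=k\pi/\ell+o(1)$. Hence, the quoted bound applies to the sequence $0,1+\mu_0,1+\mu_1,\dots$ and yields

$$|a_k|\le e^{C/\sigma+C\sqrt{\mu_k}}\int_\sigma^{2\sigma}|f|.$$

It remains to use $|f(z)|\le\sum_k|a_k|e^{-\mu_k\sigma}$ and $C\sqrt{\mu_k}\le\mu_k\sigma/2+C^2/(2\sigma)$. $\square$

## 4. THE WORST CASE IN ANY DIMENSION

**Theorem 4.1.** *Under Assumption 3.1, we have $V(\lambda)\le C\lambda^{3/5}$. If $u_d(0)v_d(0)>0$, then $V(\lambda)\asymp\lambda^{3/5}$.*

*Proof.* Set $\tau:=\lambda^{2/5}$.

*Upper bound.* Let $n:=\lceil\tau^{-2/5}\rceil$, $s_j:=T(j/n)^{5/2}$, and $I_j:=(s_j,s_{j+1})$. For $1\le j<n$, we have $|I_j|\asymp\tau j^{3/2}$, and $s\asymp\tau j^{5/2}$ on $I_j$.

Put $u=v=0$ on $I_0$. On every other $I_j$, let $v$ be a multiple of the hat function of the middle third, and let $u$ be a multiple of the sum of the hat functions of the outer thirds. Choose the multiples such that $h:=(u-u_d,v-v_d)$ has mean zero on $I_j$. Then $(u,v)\in\mathbb C$, $|h|\le C$, and

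$$\|(u,v)\|_{H^1}^2\le C\sum_{j\ge1}|I_j|^{-1}\le C/\tau.$$

By symmetry, the first moment of $h$ about the midpoint of $I_j$ is at most $|I_j|^2\int_{I_j}|(u_d',v_d')|$ in modulus. Cauchy's estimate and (3.2) give $|F_\eta^{(i)}(s)|\le Cs^{-1/4-i}\|\eta\|$ for $i=1,2$. A Taylor expansion about the midpoint therefore shows

$$\Bigl|\int_{I_j}h\cdot F_\eta\Bigr|\le C\tau^{3/4}\Bigl(j^{-1/8}\int_{I_j}|(u_d',v_d')|+j^{-9/8}\Bigr)\|\eta\| .$$

The interval $I_0$ contributes at most $C\tau^{3/4}\|\eta\|$. Thus $\|Sh\|\le C\tau^{3/4}$, and $V(\lambda)\le C(\tau^{3/2}+\lambda/\tau)\le C\lambda^{3/5}$.

*Lower bound.* We claim that all $h\in H^1(I)^2$ satisfy

$$|h(0)|\le C\bigl(\tau^{-3/4}\|Sh\|+\tau^{1/2}\|h'\|\bigr).\tag{4.1}$$

Write $h(0)=|h(0)|w$ with $|w|=1$. Put $w_k:=w\cdot B^*e_k$ and consider the measure $\nu:=\sum_kw_k^2\delta_{\mu_k}$. Applying (3.1) to $\sum_{\mu_k\le\mu}w_ke_k$ gives

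$$\nu([0,\mu])\le C(1+\mu)^{1/2}.\tag{4.2}$$

Since $b_1,b_2$ are linearly independent, there is a smooth $\psi$ with $B^*\psi=w$ whose $C^1$-norm is bounded independently of $w$. The function $\psi_\tau:=\psi\max(0,1-\operatorname{dist}(\cdot,\Gamma)/\sqrt\tau)$ is supported in a set of measure $O(\sqrt\tau)$. Hence,

$$\sum_kw_k\langle\psi_\tau,e_k\rangle=1,\qquad\sum_k(1+\tau\mu_k)\langle\psi_\tau,e_k\rangle^2\le C\tau^{1/2}.$$

The Cauchy–Schwarz inequality yields $\int(1+\tau\mu)^{-1}d\nu\ge c\tau^{-1/2}$. By (4.2), the complement of $Z:=[1/(M\tau),M/\tau]$ contributes at most $C(1+(M\tau)^{-1/2})$ to this integral. Consequently, $\nu(Z)\asymp\tau^{-1/2}$ for a large fixed $M$.

For $\eta:=\sum_{\mu_k\in Z}w_ke_k$, we obtain

$$\|\eta\|\le C\tau^{-1/4},\qquad|F_\eta(s)|\le C\tau^{-1/2}e^{-s/(M\tau)},\qquad\int_Iw\cdot F_\eta=\int_Z\frac{1-e^{-\mu T}}{\mu}\,d\nu\ge c\tau^{1/2}.$$

Together with (3.3) and $|h(s)-h(0)|\le\sqrt s\,\|h'\|$, this proves (4.1).

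Now let $(u,v)$ solve (OCP) and put $h:=(u-u_d,v-v_d)$. Since $u(0)v(0)=0$, we have $|h(0)|\ge\min(u_d(0),v_d(0))>0$. Thus (4.1) gives

$$\lambda^{3/5}\le C(\|Sh\|^2+\lambda\|h'\|^2)\le C(V(\lambda)+\lambda),$$

which implies the claim. $\square$

The lower bound comes from the conflict at the single instant $s=0$. One might therefore expect that complementarity is harmless as soon as $u_d(0)v_d(0)=0$. We will see that this is not the case.

## 5. HOW FAST DO COMPLEMENTARY CONTROLS HAVE TO SWITCH?

Assumption 3.2 is in force in this section and the next one.

### 5.1. A weighted Bernstein inequality

For a function $N\ge1$, set $\varepsilon_N(s):=s^{-1/4}e^{-N(s)}$ if $N(s)<1/s$, and $\varepsilon_N(s):=0$ otherwise.

**Lemma 5.1.** *Let $\rho$ and $N\ge1$ be doubling on $(0,s_0]$, let $\rho$ be bounded, and let $p\in\{1,\infty\}$. Then each $f\in\{f_\eta,g_\eta\}$ satisfies*

$$\Bigl\|\frac{\rho sf'}{N}\Bigr\|_{L^p(0,s_0)}+\rho(s_0)\sup_{s\ge s_0/2}(|f|+|f'|)\le C\|\rho f\|_{L^p(0,s_0)}+C\|\rho\varepsilon_N\|_{L^p(0,s_0)}\|\eta\|.$$

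*The constant depends on $\rho$ and $N$ only through their doubling constants.*

*Proof.* Lemma 3.3 with $\sigma=s_0/8$ and Cauchy's estimate control the supremum. Hence, they also control the part of the first norm on $(s_0/2,s_0)$.

Let $\sigma=2^{-i}s_0$ with $i\ge2$. Let $M$ be the maximum of $|f|$ on the disc with center $3\sigma/2$ and radius $9\sigma/8$. By (3.2) and Lemma 3.3,

$$M\le C\sigma^{-1/4}\|\eta\|,\qquad M\le e^{C/\sigma}\|f\|_{L^p(\sigma/8,\sigma/4)}.\tag{5.1}$$

On $J:=[3\sigma/4,9\sigma/4]$, the Taylor polynomial $\Pi$ of degree $n$ at the center satisfies $|f-\Pi|+\sigma|f'-\Pi'|\le C(3/4)^nM$. Moreover,

$$\|\Pi'\|_{L^p(\sigma,2\sigma)}\le C(n/\sigma)\|\Pi\|_{L^p(J)}.$$

To see this, rescale $J$ to $[-1,1]$ and apply the trigonometric Bernstein inequality in $L^p$, see Chapter 4 of [8], to $\Pi(\cos\theta)\sin\theta$. Therefore,

$$\frac\sigma n\|f'\|_{L^p(\sigma,2\sigma)}\le C\|f\|_{L^p(J)}+C(3/4)^n\sigma^{1/p}M .$$

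Choose $n:=\lceil M_0\sup_{[\sigma,2\sigma]}N\rceil$ with a large constant $M_0\ge4$. If $N(s)<1/s$ on all of $[\sigma,2\sigma]$, the first estimate in (5.1) bounds the last term by $C\|\varepsilon_N\|_{L^p(\sigma,2\sigma)}\|\eta\|$. Otherwise $n\ge M_0/(2\sigma)$, and the second estimate bounds it by $C\|f\|_{L^p(\sigma/8,\sigma/4)}$.

Now multiply by $\rho(\sigma)$ and take the sum or the supremum over $i$. The claim follows because the intervals $(\sigma/8,9\sigma/4)\subset(0,s_0)$ have bounded overlap. $\square$

### 5.2. Construction of controls

For $0<\tau\le s_0$, we define the switching frequencies

$$N_\tau(s):=1+\min\{1/s,\ (\gamma+1)\log^+(s/\tau)\},\qquad N_0(s):=1+1/s .$$

They are doubling on $(0,T]$, uniformly in $\tau$.

**Proposition 5.2.** *There is $\delta\in(0,1]$ with the following property for all $\tau\in[0,s_0]$. Take a $(\delta,N_\tau)$-adapted partition of $(0,T]$ and discard its members contained in $(0,\tau]$. For each remaining $I_j$, let $\phi_j$ be the hat function of an arbitrary subinterval. Then there are $c_j\in[0,2\int_{I_j}u_d]$ such that $u:=\sum_jc_j\phi_j$ satisfies*

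$$\|S(u-u_d,0)\|\le C\tau^{3/4}\max_{[0,\tau]}u_d .$$

*The analogous statement holds for the second control.*

*Proof.* We first work with the whole partition, choosing hat functions in the discarded intervals as well. For $f=f_\eta$, put

$$m_j:=\int_{I_j}u_d,\qquad f_j:=\int_I\phi_jf,\qquad X:=\sum_jm_j|f_j|,\qquad Y:=\sum_jm_j\int_{I_j}|f'| .$$

Both sums are finite by (3.2) and Cauchy's estimate. Since $|f-f_j|\le\int_{I_j}|f'|$ on $I_j$,

$$\Bigl|\int_Iu_df-\sum_jm_jf_j\Bigr|\le Y,\qquad\int_Iu_d|f|\le X+Y.$$

For $s\in I_j$, the doubling property and the boundedness of $u_d$ give $m_j\le C\delta\,u_d(\min(s,s_0))\,s/N_\tau(s)$. With $E:=\|u_d\varepsilon_{N_\tau}\|_{L^1(0,s_0)}$, Lemma 5.1 for $p=1$ shows

$$Y\le C\delta\,(X+Y+E\|\eta\|).$$

Fix $\delta$ such that $C\delta\le1/2$. Then

$$\Bigl|\int_Iu_df_\eta-\sum_jm_jf_j\Bigr|\le\sum_j|m_jf_j|+E\|\eta\|\qquad\forall\eta\in L^2(\Omega).$$

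We apply the Hahn–Banach theorem on the subspace $\{((m_jf_j)_j,\eta)\}$ of $\ell^1\times L^2(\Omega)$. It provides numbers $\theta_j\in[-1,1]$ and $\tilde y\in L^2(\Omega)$ with $\|\tilde y\|\le E$ such that

$$\int_Iu_df_\eta=\sum_j(1+\theta_j)m_jf_j+\langle\tilde y,\eta\rangle\qquad\forall\eta\in L^2(\Omega).$$

Thus $c_j:=(1+\theta_j)m_j$ leads to an error of at most $E$.

For $\tau=0$, we have $E=0$ and nothing is discarded. For $\tau>0$, we have $\varepsilon_{N_\tau}(s)\le s^{-1/4}\min(1,\tau/s)^{\gamma+1}$, so (3.4) gives $E\le C\tau^{3/4}\max_{[0,\tau]}u_d$. By (3.3), omitting the discarded intervals causes an error with the same bound. $\square$

We may place $u$ in the left half and $v$ in the right half of each $I_j$. This gives bounded, non-negative controls with $uv=0$. Since $c_j^2|I_j|^{-3}\le4|I_j|^{-2}\int_{I_j}u_d^2$, they satisfy

$$\|S(u,v)-y_d\|\le C\tau^{3/4},\qquad\|(u,v)\|_{H^1}^2\le C\int_I(u_d^2+v_d^2)\,\frac{N_\tau^2}{s^2}\,ds.\tag{5.2}$$

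The hat functions are orthogonal in $H^1(I)$. Hence, $(u,v)\in\mathbb C$ whenever the last integral is finite.

### 5.3. Necessity of fast switching

Next, we show that the terminal state nearly determines certain local averages of each control.

**Lemma 5.3.** *There are $R\ge1$ and $N_*\ge\max(8R,\gamma+2)$ such that, for all $0<\sigma\le s_0/2$ and all numbers $N\ge N_*$, some continuous function $K$ has the following properties.*

1. *We have $K\le C$ on $I$, and $K(s)\le0$ if $|s-\sigma|>R\sigma/N$.*
2. *For $\rho\in\{1,u_d,v_d\}$, we have $\int_IK\rho\ge c\rho(\sigma)\sigma/N$. Moreover, $\int_I|K|\,|s-\sigma|^{1/2}ds\le C(\sigma/N)^{3/2}$.*
3. *For $h\in L^2(I)^2$ and $i=1,2$,*
$$\Bigl|\int_IKh_i\Bigr|\le C^N\bigl(\sigma^{1/4}\|Sh\|+(N\sigma)^N\|h\|_{L^1}\bigr).$$

*Proof.* Let $n\in[N,N+2)$ be odd, and let $T_n$ be the Chebyshev polynomial of degree $n$. With $\xi:=\sigma/(s+\sigma)$, $\zeta:=2\xi-1$, and a constant $R_0\ge1$, define

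$$K(s):=\xi^{1/2}Q(\xi),\qquad Q(\xi):=(1-\zeta^2)^n\Bigl(\frac{T_n(\zeta)}{n\zeta}\Bigr)^4(R_0^2-n^2\zeta^2).$$

*Properties 1 and 2.* On $[-1,1]$, we have $|T_n(\zeta)|=|\sin(n\arcsin\zeta)|\le\min(1,n|\zeta|)$. This gives:

- $K\ge c(R_0^2-1)$ for $|\zeta|\le1/n$;
- $0\le K\le R_0^2$ for $|\zeta|\le R_0/n$;
- $0\ge K\ge-(1-\zeta^2)^n(n\zeta)^{-2}$ for $|\zeta|>R_0/n$.

Furthermore,

$$s-\sigma=\frac{-2\sigma\zeta}{1+\zeta},\qquad\max\Bigl(\frac s\sigma,\frac\sigma s\Bigr)\le\frac4{1-\zeta^2},\qquad\Bigl|\frac{ds}{d\zeta}\Bigr|=\frac{2\sigma}{(1+\zeta)^2}.$$

For $n\ge\gamma+2$, (3.4) therefore yields

$$\int_IK\rho\ge\rho(\sigma)\frac\sigma n\bigl(c(R_0^2-1)-C\bigr)$$

with $c,C$ independent of $R_0$. We fix $R_0$ such that the bracket is positive, and we set $R:=4R_0$ and $N_*:=\max(8R,\gamma+2)$. This proves property 1 and the first part of property 2. The second part follows from $\int_{\mathbb R}\min(1,(n\zeta)^{-2})|\zeta|^{1/2}d\zeta\le Cn^{-3/2}$.

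*Property 3.* Since $1-\zeta^2=4\xi(1-\xi)$, we can write $Q=\sum_{j=n}^{6n}Q_j\xi^j$. On the complex unit circle, $|Q|\le C^N$, and hence $\sum_j|Q_j|\le C^N$.

We realize each power $\xi^{j+1/2}$ as the trace of a solution of the heat equation on the half-line. Put

$$G(x,z):=z^{-1/2}e^{-x^2/(4z)},\qquad H(x,z):=G(x,z)-q\int_x^\infty G(x',z)\,dx'.$$

Then $H_z=H_{xx}$, $H(0,z)=z^{-1/2}-q\sqrt\pi$, and $(-H_x+qH)(0,z)$ is constant. Let $(1/2)_j:=\prod_{i=1}^j(i-\frac12)$. For $j\ge1$, the function

$$P_j(x,s):=\frac{(-1)^j\sigma^{j+1/2}}{(1/2)_j}\,\partial_z^jH(x,s+\sigma)$$

thus solves the heat equation, satisfies the homogeneous Robin condition at $x=0$, and has the trace $P_j(0,s)=\xi^{j+1/2}$.

Let $t:=s+\sigma\le2T$. On the circle $|z-t|=t/2$, we have $\operatorname{Re}(1/z)\ge2/(3t)$. Hence, on this circle,

$$|H(x,z)|\le Ct^{-1/2}e^{-x^2/(6t)},\qquad|H(\ell,z)|+|H_x(\ell,z)|\le Ce^{-c/t}.$$

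For $j\ge N$, Cauchy's estimate and $j!\le2^j(1/2)_j$ give $\|P_j(\cdot,0)\|\le C4^j\sigma^{1/4}$ and

$$|P_j(\ell,s)|+|\partial_xP_j(\ell,s)|\le C4^j\xi^Ne^{-c\xi/\sigma}\le C4^j(N\sigma/c)^N .$$

Set $P:=\sum_jQ_jP_j$ and $\eta:=P(\cdot,0)|_\Omega$. Then $P(0,\cdot)=K$ and $\|\eta\|\le C^N\sigma^{1/4}$. Both the value and the Robin datum of $P$ at $x=\ell$ are bounded by $\epsilon:=C^N(N\sigma)^N$.

The difference $P-e^{-sA}\eta$ solves the heat equation with zero initial value and Robin data of modulus at most $\epsilon$. Comparison with $\pm(\epsilon/\ell)((x-\ell/2)^2+2s)$ shows that it is bounded by $C\epsilon$. Therefore, $|f_\eta-K|+|g_\eta|\le C\epsilon$ on $I$. Now (3.3) proves property 3 for $i=1$. The case $i=2$ follows by the reflection $x\mapsto\ell-x$. $\square$

Let $(u,v)\in\mathbb C$, and write $h:=(u-u_d,v-v_d)$ and $r:=\|Sh\|$. We test (3.3) with $e_0$, which can be taken positive on $[0,\ell]$. Since $u,v\ge0$, this shows

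$$\|h\|_{L^1}\le C\qquad\text{whenever }r\le1.\tag{5.3}$$

**Proposition 5.4.** *There is $\Lambda\ge2$ with the following property. Let $(u,v)\in\mathbb C$ have residual $r\le1$. Let $0<\sigma\le s_0/4$ and $N\ge N_*$ satisfy*

$$\Lambda^N\bigl(\sigma^{1/4}r+(N\sigma)^N\bigr)\le\sigma\min(u_d(\sigma),v_d(\sigma)).\tag{5.4}$$

*Then every subinterval of $[\sigma,2\sigma]$ of length $4R\sigma/N$ contains a point where $u\ge cu_d(\sigma)$ and a point where $v\ge cv_d(\sigma)$. Moreover,*

$$\int_\sigma^{2\sigma}(u'^2+v'^2)\,ds\ge c\,\bigl(u_d(\sigma)^2+v_d(\sigma)^2\bigr)N^2/\sigma.\tag{5.5}$$

*If $\sigma$ is sufficiently small and $r\le e^{-1/(4\sigma)}$, then (5.4) holds for $N=1/(8\Lambda\sigma)$.*

*Proof.* Let $J$ be such a subinterval, and apply Lemma 5.3 at its midpoint. Using $u\ge0$, (5.3), (5.4), and the doubling property, we find

$$C\int_Ju\ge\int_IKu=\int_IKu_d+\int_IKh_1\ge\sigma u_d(\sigma)\Bigl(\frac cN-\Bigl(\frac C\Lambda\Bigr)^N\Bigr).$$

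For large $\Lambda$, the bracket is at least $c/(2N)$ for all $N\ge N_*$. Thus $u\ge cu_d(\sigma)$ somewhere in $J$. The same argument applies to $v$.

By complementarity, both controls also have a zero in $J$. Therefore, $\int_J(u'^2+v'^2)\ge c(u_d(\sigma)^2+v_d(\sigma)^2)/|J|$. Summing over $\lfloor N/(4R)\rfloor$ non-overlapping subintervals gives (5.5).

In the situation of the last assertion, the left-hand side of (5.4) is at most $e^{-1/(8\sigma)}+8^{-1/(8\Lambda\sigma)}$. The right-hand side is at least $c\sigma^{1+\gamma}$. $\square$

## 6. EXACT REACHABILITY AND THE OPTIMAL VALUE

### 6.1. Which targets remain reachable?

**Theorem 6.1.** *Let Assumptions 3.1 and 3.2 hold. Then there are non-negative $u,v\in L^\infty(I)$ with $uv=0$ and $S(u,v)=y_d$. Furthermore, the following statements are equivalent:*

1. *$S(u,v)=y_d$ for some $(u,v)\in\mathbb C$;*
2. *$V(\lambda)=O(\lambda)$;*
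3. *$\int_I(u_d^2+v_d^2)\,s^{-4}\,ds<\infty$.*

*For each pair as in statement 1 and all small $s>0$, the interval $[s,s+Cs^2]$ contains points where $u>0$ and points where $v>0$.*

*Proof.* Estimate (5.2) with $\tau=0$ proves the first assertion. It also shows that statement 3 implies statement 1.

Suppose that statement 1 holds. Then Proposition 5.4 applies with $r=0$ and $N=1/(8\Lambda\sigma)$ for all small $\sigma$. This gives the last assertion. Summing (5.5) over dyadic values of $\sigma$ gives statement 3.

Clearly, statement 1 implies statement 2. Conversely, if statement 2 holds, the minimizers of (OCP) stay bounded in $H^1(I)^2$ as $\lambda\downarrow0$, and their residuals tend to zero. Any weak accumulation point belongs to $\mathbb C$ and reaches $y_d$. $\square$

The criterion involves the *larger* of the two generating controls. Even if $v_d$ vanishes to a very high order, the second heater has to be used in every interval of length $Cs^2$, and the first heater has to be shut down each time.

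### 6.2. The order of the optimal value

Suppose that $u_d\asymp s^\alpha$ and $v_d\asymp s^\beta$ on $(0,s_0]$. By symmetry, we may assume $\alpha\le\beta$. Since $u_d,v_d\in H^1(I)$, Hardy's inequality shows that each exponent is either $0$ or larger than $1/2$. The following list is therefore exhaustive.

**Theorem 6.2.** *Let Assumptions 3.1 and 3.2 hold, and let $u_d\asymp s^\alpha$ and $v_d\asymp s^\beta$ on $(0,s_0]$ with $\alpha\le\beta$. Then, with $L=\log(1/\lambda)$,*

$$V(\lambda)\asymp\begin{cases}\lambda^{3/5}&\text{if }\alpha=\beta=0,\\ (\lambda L)^{(4\beta+3)/(4\beta+5)}&\text{if }\alpha=0,\ \beta>1/2,\\ \lambda L^{3-2\alpha}&\text{if }1/2<\alpha<3/2,\\ \lambda\log L&\text{if }\alpha=3/2,\\ \lambda&\text{if }\alpha>3/2.\end{cases}$$

*Proof.* The first case is covered by Theorem 4.1. That theorem also shows that, in all cases, minimizers of (OCP) have residual $r\le C\lambda^{3/10}\le e^{-L/4}$.

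*Step 1: the cases with $\alpha>1/2$.* We use (5.2) with $\tau=\lambda$. Since $N_\tau\le C\min(1/s,L)$, we obtain

$$V(\lambda)\le C\lambda^{3/2}+C\lambda\int_0^{1/L}L^2s^{2\alpha-2}ds+C\lambda\int_{1/L}^Ts^{2\alpha-4}ds\le C\lambda\int_{1/L}^Ts^{2\alpha-4}ds .$$

For a minimizer and $\sigma\ge1/L$, we have $r\le e^{-1/(4\sigma)}$. Thus (5.5) holds with $N=1/(8\Lambda\sigma)$ for all $\sigma$ between $1/L$ and a small constant. Summation over dyadic intervals gives

$$V(\lambda)\ge c\lambda\int_{1/L}^Ts^{2\alpha-4}ds.$$

Evaluating the integral settles the last three cases.

For the rest of the proof, let $\alpha=0$ and $\beta>1/2$, and set $\tau:=(\lambda L)^{2/(4\beta+5)}$. We have $\log(1/\tau)\asymp L$, and the claim reads

$$V(\lambda)\asymp\tau^{2\beta+3/2}=\lambda L/\tau .$$

*Step 2: lower bound.* Let $(u,v)$ be a minimizer. We may assume $r\le\kappa\tau^{\beta+3/4}$ with a small fixed $\kappa>0$, since otherwise the residual gives the bound. Since $N_*\ge\gamma+2\ge\beta+2$, condition (5.4) holds at $\tau$ with $N=N_*$. Hence, there is $\sigma\in[\tau,2\tau]$ with $v(\sigma)>0$. At this point, $u(\sigma)=0$ and $|h_1(\sigma)|\ge c$.

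We apply Lemma 5.3 at $\sigma$ with $N=\epsilon L$. The constant $\epsilon>0$ is chosen so small that the factor $C^N$ in property 3 is at most $\tau^{-1/4}$. Together with (5.3) and $\beta>1/2$, this gives $|\int_IKh_1|\le C\tau^{5/4}$. By property 2 and $|h_1(s)-h_1(\sigma)|\le|s-\sigma|^{1/2}\|h_1'\|$,

$$c\,\frac\tau L\le\Bigl|h_1(\sigma)\int_IK\Bigr|\le C\tau^{5/4}+C\Bigl(\frac\tau L\Bigr)^{3/2}\|h_1'\| .$$

Therefore, $\|h_1'\|^2\ge cL/\tau$. Since $u_d$ is fixed, $\|u'\|^2\ge cL/\tau$ follows.

*Step 3: the second control of a competitor.* We concentrate $v$ in narrow pulses. Let $I_j$ be the intervals retained in Proposition 5.2, and let $s_j\ge\tau/2$ be their midpoints. There are at most $CL^2$ of them, and $|I_j|\ge cs_j/L$. For each fixed $\vartheta>0$,

$$\sum_j(\tau/s_j)^\vartheta\le C\int_{\tau/2}^T(\tau/s)^\vartheta N_\tau(s)\frac{ds}s\le C.\tag{6.1}$$

Put $d_j:=\epsilon L^{-1}s_j(\tau/s_j)^{1/4}$ with a new small constant $\epsilon>0$, which is fixed at the end. Only the constants denoted by $C_\epsilon$ depend on it. For small $\epsilon$, we have $[s_j-2d_j,s_j+2d_j]\subset I_j$.

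Proposition 5.2, applied to the hat functions of $[s_j-d_j,s_j+d_j]$, yields $v\ge0$ with $\|S(0,v-v_d)\|\le C\tau^{\beta+3/4}$ and

$$\|v\|_{H^1}^2\le C\sum_js_j^{2\beta+2}d_j^{-3}\le C_\epsilon L^5\tau^{-3/4}\le C_\epsilon/\tau .$$

Let $\chi$ be the piecewise linear cut-off function which equals $1$ on each $[s_j-d_j,s_j+d_j]$ and vanishes outside the intervals $[s_j-2d_j,s_j+2d_j]$. With $\omega(s):=s\min(1,s/\tau)$, estimate (6.1) gives

$$\|\chi'\|^2=2\sum_jd_j^{-1}\le C_\epsilon\frac L\tau,\qquad\int_I\frac{\chi u_d}\omega\le C\sum_j\frac{d_j}{s_j}\le\frac{C\epsilon}L.\tag{6.2}$$

*Step 4: the first control of the competitor.* The function $(1-\chi)u_d$ is complementary to $v$. It remains to replace the missing heat $\chi u_d$.

Take a $(\delta',L)$-adapted partition $\{J_i\}$ of $(0,s_0]$ with midpoints $t_i$. Each $J_i$ meets a bounded number of the $I_j$. If $\epsilon$ is small relative to $\delta'$, it thus contains an interval of length at least $c|J_i|$ on which $\chi=0$. Let $\varphi_i$ be the hat function of this interval. For $f=f_\eta$, put

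$$X:=\sup_i\omega(t_i)\Bigl|\int_I\varphi_if\Bigr|,\qquad Y:=\|\omega f\|_{L^\infty(0,s_0)}<\infty.$$

The weight $\omega$ is doubling uniformly in $\tau$, and $\omega\varepsilon_L\le\lambda$. Lemma 5.1 with $p=\infty$ and $N\equiv L$ gives

$$Y\le CX+C\delta'\|\omega sf'/L\|_{L^\infty(0,s_0)}\le CX+C\delta'(Y+\lambda\|\eta\|).$$

We fix $\delta'$ with $C\delta'\le1/2$ and absorb $Y$. The supremum term in Lemma 5.1 extends the resulting bound to $\|\omega f\|_{L^\infty(I)}\le C(X+\lambda\|\eta\|)$. By (6.2),

$$\Bigl|\int_I\chi u_df_\eta\Bigr|\le\frac{C\epsilon}L\bigl(X+\lambda\|\eta\|\bigr).$$

By (3.2), the sequence $(\omega(t_i)\int_I\varphi_if)_i$ belongs to the space $c_0$, whose dual is $\ell^1$. As in Proposition 5.2, the Hahn–Banach theorem provides a function

$$\tilde u=\sum_i\theta_i\,\omega(t_i)\varphi_i\qquad\text{with}\qquad\sum_i|\theta_i|\le\frac{C\epsilon}L,\qquad\|S(\tilde u-\chi u_d,0)\|\le C\lambda .$$

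We have $\omega(t_i)\varphi_i\le CL$ and $\|\omega(t_i)\varphi_i\|_{H^1}^2\le C\omega(t_i)^2(L/t_i)^3\le CL^3/\tau$. Hence, $|\tilde u|\le C\epsilon$ and $\|\tilde u\|_{H^1}^2\le CL/\tau$.

The function $\tilde u$ is nonzero only at points of $(0,s_0]$ where $\chi=0$, and $u_d\ge c$ there. For a small fixed $\epsilon$, the control $u:=(1-\chi)u_d+\tilde u$ is therefore non-negative. It vanishes on the support of $v$, so $(u,v)\in\mathbb C$. Collecting the estimates,

$$V(\lambda)\le C\bigl(\lambda^2+\tau^{2\beta+3/2}+\lambda L/\tau\bigr)\le C\lambda L/\tau.\qquad\square$$

**Remark 6.3.** The $\ell_1$-penalty method of [7] starts from the convex problem in which the condition $uv=0$ is replaced by the penalty term $\lambda\int_Iuv$. Testing with $(u_d,v_d)$ shows that its optimal value is still of order $\lambda$. Under the assumptions of Theorem 6.1, this starting problem thus captures $V(\lambda)$ up to a factor independent of $\lambda$ precisely when statement 3 of that theorem holds.

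## 7. CONCLUSIONS

For the heated rod and targets generated by positive doubling controls, alternating heaters can do exactly what simultaneous heaters do. They have to switch on the time scale $(T-t)^2$, and an explicit integral criterion decides whether this is possible in $H^1$. When it is not, the obstruction lies in the control space, since bounded complementary controls still reach the target. For power-type data, we determined the resulting order of the optimal value.

In higher dimensions and for variable coefficients, we proved only Theorem 4.1. The exact order for $u_d(T)v_d(T)=0$, in the original time variable, remains open in that setting. We also do not know whether the quotient of $V(\lambda)$ and its order converges as $\lambda\downarrow0$ in the first four cases of Theorem 6.2.
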